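# The Limiting Tradeoff between Sample Complexity and Approximation Error for Lipschitz Functions on High-Dimensional Cubes

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider hypothesis classes that approximate every $M$-Lipschitz function from $[0,1]^n$ to $[0,1]$ to within $\epsilon$ in $L_p$, and ask how small their sample complexity can be. We fix $M$, $\epsilon$ and $1\le p<\infty$, and let $n$ grow. The answer is a staircase, with steps at the errors

$$\epsilon_k=\Big\|\min\Big\{\tfrac12,\ \frac{M|\zeta|}{\pi\sqrt k}\Big\}\Big\|_p,\qquad k=1,2,\ldots,$$

where $\zeta$ is a standard normal variable. If $\epsilon_{k+1}<\epsilon<\epsilon_k$, then the least possible fat-shattering function at any sufficiently small fixed scale is $\Theta(n^k)$. So are the metric entropy of the Lipschitz class and the number of uniformly distributed examples needed to learn it. Earlier work determined the exponent up to a constant factor, for $p=2$. We also show that, for $p\ge2$ and large $k$, linear spaces of dimension $o(n^k)$ have error at least a constant times $\sqrt p\,\epsilon_k$.

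## 1 Introduction

A hypothesis class that approximates many target functions well must be hard to learn with. Bartlett and Williamson [3] made this precise by bounding the fat-shattering function of the class from below in terms of its $L_p$ approximation error. Their example is the Lipschitz spaces on $[0,1]^n$. They compare their bound with approximation by polynomials, using an estimate for $p=\infty$ that they suspect is loose for small $p$.

When $n$ is fixed and the error tends to zero, this example is now well understood. For Lipschitz functions, the best error attainable with pseudo-dimension $d$ has order $d^{-1/n}$ for every $p$ [13]; see also [1]. The constants in these results depend on $n$, and the method of [3] cannot detect that dependence. It counts disjoint sets of measure at least $(12\epsilon)^p$, where $\epsilon$ is the approximation error, so its lower bound never exceeds $(12\epsilon)^{-p}$.

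In this paper we fix the error and let $n$ grow. For $p=\infty$ and $\epsilon<1/2$, the fat-shattering function at small scales must then exceed every exponential in $n$, because an $M$-Lipschitz function can take arbitrary values in $[0,1]$ on a $1/M$-separated set. For finite $p$, polynomial growth suffices. We find the exact exponent for all errors outside an explicit sequence of thresholds. That is, we improve the lower bound to order $n^k$ and construct classes showing that this order cannot be improved.

The closest earlier result is due to Bizeul and Klartag [4]. For the Gaussian measure and the cube, among other measures, they show that the $L_2$ entropy of the Lipschitz functions at a small fixed scale $\epsilon$ lies between $n^{c/\epsilon^2}$ and $n^{C/\epsilon^2}$. They also find the minimax risk up to a constant factor. Hsu et al. [11] give bounds of the same form for random feature approximation. Both papers allow $\epsilon$ to decrease with $n$, which we do not. Staircases are also known for particular methods, such as kernel regression [8]. Our lower bounds apply to all hypothesis classes and all algorithms.

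The upper bounds in [4, 11] use linear spaces. We show that for large $p$ linear spaces cannot attain the optimal tradeoff. Our construction instead uses arbitrary Lipschitz functions of a bounded number of low-order trigonometric polynomials. Once these polynomials are chosen suitably and their values are given, the target behaves like a Lipschitz function of a Gaussian vector, with the smaller constant $M/(\pi\sqrt k)$.

Several ingredients come from earlier work. The decomposition of polynomials into nearly Gaussian pieces is due to De and Servedio [7], and a limiting form is due to Herry, Malicet and Poly [10]. The connection between nearly constant gradient norms and normality is due to Nualart and Ortiz-Latorre [15]. We prove the versions that we need. Our lower bound corrects a random polynomial to a Lipschitz function, an idea used in [4] and, with trigonometric tensors, in [12]. Here the correction must be made without losing a constant factor.

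Section 2 gives definitions. Section 3 states and proves the tradeoff. Section 4 treats linear spaces, and Section 5 lists some open problems.

## 2 Definitions and Notation

Fix $M>0$ and $1\le p<\infty$. Let $X_n=[0,1]^n$, with Lebesgue measure, and let $|\cdot|$ be the Euclidean norm. The target class is

$$K_n=\{t:X_n\to[0,1]\ :\ |t(x)-t(y)|\le M|x-y|\text{ for all }x,y\}.$$

This is $\mathrm{Lip}_1(X_n,M)$ in the notation of [3]. A hypothesis class $F$ is a set of measurable functions from $X_n$ to $[0,1]$, and learning algorithms are assumed measurable. Logarithms are to base two. Constants $c$ and $C$ may depend on all the fixed parameters, but never on $n$ or $F$.

**Definition 1** *The **approximation error** of $F$ is*
$$D_p(K_n,F)=\sup_{t\in K_n}\inf_{f\in F}\|t-f\|_p .$$

**Definition 2 (Fat-Shattering Function)** *For $\gamma>0$, $\mathrm{fat}_F(\gamma)$ is the supremum of the integers $m$ with the following property. There are points $x_1,\ldots,x_m$ and reals $r_1,\ldots,r_m$ such that each $a\in\{-1,1\}^m$ has an $f\in F$ with $a_i(f(x_i)-r_i)\ge\gamma$ for all $i$.*

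Clearly $\mathrm{fat}_F(\gamma)\le\log|F|$.

We use two notions of sample complexity. The first is that of [3]. The second makes both of the changes proposed at the end of [3], for the uniform distribution: the error is a $p$-norm, and the target lies in $K_n$.

**Definition 3** *Let $m_F(\eta,\delta)$ be the least $m$ for which some algorithm does the following, for every distribution $P$ on $X_n$ and every measurable $t:X_n\to[0,1]$. Given $m$ independent examples $(x,t(x))$ with $x\sim P$, it returns, with probability more than $1-\delta$, an $f\in F$ for which $\int|f-t|\,dP$ is within $\eta$ of its infimum over $F$.*

*Let $m_p(n,\epsilon,\delta)$ be the least $m$ for which some algorithm does the following, for every $t\in K_n$. Given $m$ independent examples $(x,t(x))$ with $x$ uniform, it returns, with probability at least $1-\delta$, a function $f:X_n\to[0,1]$ with $\|f-t\|_p\le\epsilon$.*

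We quote two results. Part (a) is [3, Theorem 3], which rests on [2]. Whenever we discuss $m_F$, we assume the mild measurability condition on $F$ used there. Part (b) is the main theorem of Mendelson and Vershynin [14].

**Theorem 4** *There are absolute constants $c,C>0$ such that the following hold for every hypothesis class $F$.*

a. *If $0<\eta,\delta<1/8$, then $m_F(\eta,\delta)\ge c\,\mathrm{fat}_F(65\eta)/\log(1/\eta)$.*

b. *If $0<\eta<1$, then $F$ contains an $\eta$-net in $L_2$ of size at most $(2/\eta)^{C\,\mathrm{fat}_F(c\eta)}$.*

We also use Hoeffding's inequality, Bonami's inequality, and the Gaussian Poincaré, concentration and isoperimetric inequalities. All of these are in [5].

## 3 Results

The tradeoff is described by the following sequence.

**Definition 5 (Thresholds)** *Let $\zeta$ be a standard normal variable. For $\sigma\ge0$ and integers $k\ge1$, put*
$$\rho(\sigma)=\big(\mathbf E\min\{\sigma|\zeta|,1/2\}^p\big)^{1/p},\qquad \sigma_k=\frac{M}{\pi\sqrt k},\qquad \epsilon_k=\rho(\sigma_k).$$

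The function $\rho$ is continuous and strictly increasing, so $\epsilon_k$ decreases strictly to zero. Our main result is that the complexity jumps at each $\epsilon_k$.

**Theorem 6** *Fix an integer $k\ge1$.*

a. *If $0<\epsilon<\epsilon_k$, there are $c,\gamma>0$ such that, for all large $n$, every $F$ with $D_p(K_n,F)\le\epsilon$ satisfies*
$$\mathrm{fat}_F(\gamma)\ge cn^k .$$

b. *If $\epsilon>\epsilon_k$, there is a $C$ such that, for every $n$, some finite $F$ satisfies $D_p(K_n,F)\le\epsilon$ and*
$$\log|F|\le C(n^{k-1}+\log n).$$

The same thresholds govern learning when the target is known to be Lipschitz, even though the examples are exact real numbers.

**Theorem 7** *Fix an integer $k\ge1$ and $0<\delta<1$.*

a. *If $0<\epsilon<\epsilon_k$, then $m_p(n,\epsilon,\delta)=\Omega(n^k)$.*

b. *If $\epsilon>\epsilon_k$, then $m_p(n,\epsilon,\delta)=O(n^{k-1}+\log n)$.*

For fixed $\eta$ and $\delta$, Hoeffding's inequality gives $m_F(\eta,\delta)=O(1+\log|F|)$. Theorems 4(a), 6 and 7 therefore have the following consequence.

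**Corollary 8** *Fix an integer $k\ge 1$.*

a. *Suppose $\epsilon_{k+1}<\epsilon<\epsilon_k$. Fix $0<\delta<1/8$ and sufficiently small $\gamma,\eta>0$. Then each of*
$$\min_F\mathrm{fat}_F(\gamma),\qquad \min_F\log|F|,\qquad \min_F m_F(\eta,\delta),\qquad m_p(n,\epsilon,\delta)$$
*is $\Theta(n^k)$, where the minima are over all $F$ with $D_p(K_n,F)\le\epsilon$.*

b. *If $n^{k-1}+\log n=o(d_n)$ and $d_n=o(n^k)$, then*
$$\lim_{n\to\infty}\ \inf\big\{D_p(K_n,F):\mathrm{fat}_F(\gamma)\le d_n\text{ for all }\gamma>0\big\}=\epsilon_k .$$

Theorems 6 and 7 are linked by a standard observation. Suppose that $F$ is finite and $D_p(K_n,F)\le\epsilon'<\epsilon''$, and consider the algorithm that minimizes the sample mean of $|f-t|^p$ over $F$. Its error is at most $\epsilon''$ whenever all these sample means are accurate to within $((\epsilon'')^p-(\epsilon')^p)/2$. So Hoeffding's inequality gives

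$$m_p(n,\epsilon'',\delta)\le C(1+\log|F|).\tag{1}$$

In particular, Theorem 7(b) follows from Theorem 6(b).

### The lower bounds

Let $b=\lfloor n/k\rfloor$ and $N=b^k$, and choose disjoint blocks $B_1,\ldots,B_k$ of $b$ coordinates each. Define

$$u_j(x)=\sqrt{2/b}\,(\cos\pi x_l)_{l\in B_j}\in\mathbb R^b,\qquad U(x)=u_1(x)\otimes\cdots\otimes u_k(x)\in\mathbb R^N .$$

For $T\in\mathbb R^N$, let $G_T(x)=\langle T,U(x)\rangle$. Orthogonality of the cosines gives $\|G_T\|_2=|T|/\sqrt N$. By the law of large numbers, $|U(x)|\to1$ in probability for uniform $x$.

Given $0<\sigma<\sigma_k$, call the pair $(T,x)$ *good* if $|\nabla G_T(y)|\le M/\sigma$ for all $y\in X_n$ with $|y-x|\le1/M$.

**Lemma 9** *If $T$ is a standard Gaussian vector and $x$ is uniform and independent of $T$, then $(T,x)$ is good with probability $1-o(n^{-k})$.*

We defer the proof to the appendix.

**Proof (of Theorem 7(a))** Choose $\sigma<\sigma_k$ and then $c>0$ so that
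$$\rho(\sigma)^p-p\sigma\sqrt{3c}>\epsilon^p .$$
Consider an algorithm that uses $m\le cN$ examples. Let $\varphi(z)$ be the point of $[0,1]$ nearest to $1/2+\sigma z$. Put $g_T=\varphi\circ G_T$ and $A_T=\{x:(T,x)\text{ is good}\}$.

If $x\in A_T$ and $y\in X_n$, then $|g_T(x)-g_T(y)|\le M|x-y|$. This follows from the gradient bound when $|x-y|\le1/M$, and from $0\le g_T\le1$ otherwise. Hence
$$t_T(y)=\min\Big\{1,\ \inf_{x\in A_T}\big(g_T(x)+M|x-y|\big)\Big\}$$
belongs to $K_n$ and equals $g_T$ on $A_T$.

Take $T$ standard Gaussian, and let $f$ be the output of the algorithm on the examples $(x_i,g_T(x_i))$. Condition on $x_1,\ldots,x_m$, and let $\Pi$ be the orthogonal projection onto the span of the vectors $U(x_i)$. Then $f$ depends on $T$ only through $\Pi T$.

Let $T''$ be an independent copy of $T$, and put $T'=\Pi T''+(I-\Pi)T$. This vector is standard Gaussian and independent of $f$. Also, $|T-T'|^2$ is twice a chi-squared variable with at most $cN$ degrees of freedom. So $|T-T'|^2\le3cN$ with probability $1-o(1)$.

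The function $\Lambda(S)=\|g_S-f\|_p^p$ is $p\sigma N^{-1/2}$-Lipschitz on $\mathbb R^N$. By the Gaussian Poincaré inequality, the variance of $\Lambda(T')$ given $f$ is at most $p^2\sigma^2/N$. For each $x$, the variable $g_{T'}(x)$ has the law of $\varphi(|U(x)|\zeta)$, which is symmetric about $1/2$. Convexity of $|\cdot|^p$ therefore gives
$$\mathbf E[\Lambda(T')\mid f]\ \ge\ \int\mathbf E\,|g_{T'}(x)-1/2|^p\,dx=\int\rho(\sigma|U(x)|)^p\,dx=\rho(\sigma)^p-o(1).$$
Thus, with probability $1-o(1)$,
$$\Lambda(T)\ge\rho(\sigma)^p-p\sigma\sqrt{3c}-o(1).\tag{2}$$

All these estimates are uniform in the algorithm and the sample points. By Lemma 9, with probability $1-o(1)$, every $x_i$ lies in $A_T$ and $A_T$ has measure $1-o(1)$. By Fubini's theorem, we can fix a $T$ for which these events and (2) hold with probability $1-o(1)$ over the sample.

When they hold, $f$ is also the output of the algorithm for the target $t_T$. Moreover $\|t_T-f\|_p^p\ge\Lambda(T)-o(1)>\epsilon^p$ for large $n$. So the algorithm fails on $t_T$ with probability tending to one. □

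**Proof (of Theorem 6(a))** Choose $\epsilon<\epsilon'<\epsilon''<\epsilon_k$. Functions with values in $[0,1]$ satisfy $\|f-f'\|_p^p\le\|f-f'\|_2$. Apply Theorem 4(b) with $\eta=(\epsilon'-\epsilon)^p$. For a constant $\gamma>0$, either $\mathrm{fat}_F(\gamma)$ is infinite, or we obtain a finite $F'\subset F$ with $D_p(K_n,F')\le\epsilon'$ and $\log|F'|\le C\,\mathrm{fat}_F(\gamma)$. In the second case, (1) gives
$$m_p(n,\epsilon'',1/2)\le C(1+\mathrm{fat}_F(\gamma)),$$
and Theorem 7(a) completes the proof. □

### The upper bound

We need two lemmas, both proved in the appendix. The first shows that the function $\varphi$ used above is extremal.

**Lemma 10** *Let $Z$ be a standard Gaussian vector in $\mathbb R^b$, and let $u:\mathbb R^b\to[0,1]$ be $\sigma$-Lipschitz. There is a $v\in[0,1]$ with $\|u(Z)-v\|_p\le\rho(\sigma)$.*

The second concerns cosine polynomials. Let $e_0=1$ and $e_l(y)=\sqrt2\cos\pi ly$ for $l\ge1$. For $\xi\in\{0,1,2,\ldots\}^n$, put $e_\xi(x)=\prod_ie_{\xi_i}(x_i)$. These functions form an orthonormal basis of $L_2(X_n)$, and we write $\hat G(\xi)$ for the coefficients of $G$.

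The *order* of $\xi$ is the size of its support, and its *energy* is $|\xi|^2$. The energy is at least the order. A function has *type* $(j,\lambda)$ if it is a linear combination of the $e_\xi$ of order $j$ and energy $\lambda$. Such a function $G$ satisfies $\Delta G=-\pi^2\lambda G$, and its normal derivative vanishes on the faces of $X_n$.

Integration by parts and Bessel's inequality give

$$\pi^2\sum_\xi|\xi|^2\,\hat t(\xi)^2\le\int|\nabla t|^2\le M^2\qquad(t\in K_n).\tag{3}$$

Let $G$ have type $(j,\lambda)$ with $j\ge1$. For $1\le r\le j$, define a matrix $G^{[r]}$ with rows indexed by the $\alpha$ of order $r$ and columns by the $\beta$ of order $j-r$. Its entry is $\hat G(\alpha+\beta)$ if $\alpha$ and $\beta$ have disjoint supports, and zero otherwise. Put

$$\kappa(G)=\max\Big\{\max_i\Big(\sum_{\xi:\,\xi_i\ne0}\hat G(\xi)^2\Big)^{1/2},\ \ \max_{1\le r<j}\|G^{[r]}\|_{\rm op}\Big\},$$

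where the second term is omitted if $j=1$. This is a seminorm, and $\kappa(G)\le2^{j/2}\|G\|_2$.

**Lemma 11** *Let $G$ and $H$ have types $(j,\lambda)$ and $(j',\lambda')$, with $j\ge\max\{1,j'\}$. Define*
$$G\diamond H=\sum\hat G(\xi)\hat H(\xi')e_{\xi+\xi'},$$
*where the sum is over pairs with disjoint supports. There is a $C$, depending only on $\lambda$ and $\lambda'$, for which the following hold.*

a. *We have $GH=G\diamond H+\int GH+R$, where every term of $R$ has order less than $j+j'$ and energy at most $2(\lambda+\lambda')$. Moreover,*
$$\|G\diamond H\|_2\le C\|G\|_2\|H\|_2,\qquad\|R\|_2\le C\kappa(G)\|H\|_2 .$$

b. $\big\|\nabla G\cdot\nabla H-\pi^2\lambda\int GH\big\|_2\le C\kappa(G)\|H\|_2$.

We prove Theorem 6(b) by compactness. Fix an arbitrary sequence of dimensions $n_1,n_2,\ldots$ and a nonprincipal ultrafilter on the index set. In the rest of this section, limits and $o(1)$ terms are taken along this ultrafilter.

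For a sequence $Q=(Q_s)$ of functions on the cubes $X_{n_s}$, write $\|Q\|_q=\lim_s\|Q_s\|_q$. Let $W_{j,\lambda}$ be the space of $L_2$-bounded sequences of functions of type $(j,\lambda)$, with inner product $\lim_s\int Q_sQ'_s$. Modulo sequences of norm zero, this is an ultraproduct of Hilbert spaces, and hence a Hilbert space [9].

**Definition 12** *A sequence $Q\in W_{j,\lambda}$ is **simple** if $j<k$, or if $j=1$ and each $Q_s$ depends on only one coordinate. It is **generic** if $j\ge k$ and $\lim_s\kappa(Q_s)=0$.*

*An $L_2$-bounded sequence $Q$ is **generated** if, for every $\eta>0$, there are a finite list $H$ of simple sequences, a finite list $G$ of generic sequences, and a continuous function $\Psi$ such that*
$$\lim_s\int\min\{1,|Q_s-\Psi(H_s,G_s)|\}\le\eta .$$

The generated sequences form a linear space that is closed under $\|\cdot\|_2$-limits. An $L_2$-bounded product of two generated sequences is generated, because both factors are bounded in probability.

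**Lemma 13** *Every sequence $t=(t_s)$ with $t_s\in K_{n_s}$ is generated.*

**Proof** By (3), $t$ is a $\|\cdot\|_2$-limit of finite sums of elements of the spaces $W_{j,\lambda}$. So it suffices to show that all such elements are generated. We use induction on $j$. For $j<k$ they are simple.

Let $j\ge k$. The generated elements of $W_{j,\lambda}$ form a closed subspace. Let $G$ be orthogonal to this subspace. We show that $G$ is generic. Then $G$ lies in the subspace, so it has norm zero, and the subspace is all of $W_{j,\lambda}$.

If $j=1$, let $Q_s$ be the largest term in the cosine expansion of $G_s$. Then $Q$ is simple, so $\lim\kappa(G_s)^2=\lim\int G_sQ_s=0$.

Now let $j\ge2$ and $1\le r<j$. Take top left and right singular vectors of $G_s^{[r]}$, or zero vectors if this matrix vanishes, as the coefficients of functions $Q_s$ and $Q'_s$. Write $Q^\mu$ for the part of $Q$ with energy $\mu$, and similarly for $Q'$. Then
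$$\|G_s^{[r]}\|_{\rm op}=\sum_{\mu+\mu'=\lambda}\int G_s\cdot\big(Q_s^\mu\diamond Q_s'^{\,\mu'}\big).$$

By Lemma 11(a), each sequence $Q^\mu\diamond Q'^{\,\mu'}$ belongs to $W_{j,\lambda}$. It differs from the product $Q^\mu Q'^{\,\mu'}$ by a finite sum of bounded sequences of order less than $j$. Both factors also have order less than $j$. By induction, the sequence is generated, and hence orthogonal to $G$. Thus $\lim\|G_s^{[r]}\|_{\rm op}=0$.

Finally, $\sum_{\xi_i\ne0}\hat G_s(\xi)^2$ is the sum of the squared norms of at most $\lambda$ rows of $G_s^{[1]}$. It is therefore at most $\lambda\|G_s^{[1]}\|_{\rm op}^2$, for every $i$. So $G$ is generic. □

The next lemma shows that discarding the generic sequences costs at most $\epsilon_k$.

**Lemma 14** *Let $t_s\in K_{n_s}$ and $\eta>0$. There are simple sequences $H=(H_1,\ldots,H_a)$ and a Lipschitz function $v:\mathbb R^a\to[0,1]$ with $\|t-v(H)\|_p\le\epsilon_k+5\eta$.*

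**Proof** By Lemma 13 and truncation, there are simple $H=(H_1,\ldots,H_a)$, generic $G=(G_1,\ldots,G_b)$, and a uniformly continuous $\Psi$ with values in $[0,1]$, such that $\|t-\Psi(H,G)\|_p\le\eta$.

The generic sequences of each type form a linear space, and different types are orthogonal. After a linear change of variables, we may therefore assume that the $G_i$ are orthonormal. Let $\lambda_i\ge k$ be the energy of $G_i$.

Each $H_l$ has order at most that of $G_i$. It is also orthogonal to $G_i$: either their orders differ, or $H_l$ depends on one coordinate and $|\int G_iH_l|\le\kappa(G_i)\|H_l\|_2$. (Here and below we omit the index $s$.) So Lemma 11(b) gives, in $L_2$,

$$\nabla G_i\cdot\nabla G_l=\pi^2\lambda_i\delta_{il}+o(1),\qquad\nabla G_i\cdot\nabla H_l=o(1).\tag{4}$$

The joint laws of $(t,H,G)$ are tight. Hence they converge along the ultrafilter to the law of a random vector $(\tau,Y,Z)$ in $[0,1]\times\mathbb R^a\times\mathbb R^b$.

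Take smooth, compactly supported $\chi:\mathbb R^a\to\mathbb R$ and $\psi:\mathbb R^b\to\mathbb R^b$, and define a vector field on the cube by
$$V=\chi(H)\sum_{i=1}^b\psi_i(G)\frac{\nabla G_i}{\pi^2\lambda_i}.$$
Its normal component vanishes on each face. The divergence theorem therefore gives
$$\int\operatorname{div}V=0,\qquad\Big|\int t\operatorname{div}V\Big|=\Big|\int\nabla t\cdot V\Big|\le M\int|V| .$$

Put $L\psi(z)=\sum_i(\partial_i\psi_i(z)-z_i\psi_i(z))$. By (4) and the identity $\Delta G_i=-\pi^2\lambda_iG_i$, we have, in $L_1$,
$$\operatorname{div}V=\chi(H)\,L\psi(G)+o(1),\qquad|V|^2=\chi(H)^2\sum_i\frac{\psi_i(G)^2}{\pi^2\lambda_i}+o(1).$$
Since $\lambda_i\ge k$, passing to the limit gives

$$\mathbf E[\chi(Y)L\psi(Z)]=0,\qquad\big|\mathbf E[\tau\chi(Y)L\psi(Z)]\big|\le\sigma_k\,\mathbf E\big[|\chi(Y)|\,|\psi(Z)|\big].\tag{5}$$

By approximation in $L_1$ of the law of $Y$, these relations also hold when $\chi$ is the indicator of a Borel set $A$. Suppose $\Pr(Y\in A)>0$, and let $\nu$ be the law of $Z$ given $Y\in A$.

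The first relation in (5) says that $\partial_i\nu=-z_i\nu$ in the sense of distributions. So $e^{|z|^2/2}\nu$ has zero gradient, and $\nu$ is the standard Gaussian law. Let $\omega$ be its density, and define
$$u_A(z)=\mathbf E[\tau\mid Y\in A,\ Z=z].$$
Since $\omega L\psi=\operatorname{div}(\omega\psi)$, the second relation in (5) becomes
$$\Big|\int_{\mathbb R^b}u_A\operatorname{div}(\omega\psi)\Big|\le\sigma_k\int_{\mathbb R^b}|\omega\psi| .$$
Every smooth compactly supported vector field has the form $\omega\psi$. Hence the weak gradient of $u_A$ has norm at most $\sigma_k$ almost everywhere, and $u_A$ has a $\sigma_k$-Lipschitz version. Lemma 10 gives a constant $v_A\in[0,1]$ within $\epsilon_k$ of $u_A$ in $L_p(\nu)$. (If $b=0$, then $u_A$ is itself constant.)

Partition $\mathbb R^a$ into countably many cubes so small that $|\Psi(y,z)-\Psi(y',z)|\le\eta$ whenever $y$ and $y'$ lie in the same cube. Let $A(Y)$ be the cube containing $Y$. Then $\tau$ is within $2\eta$ in $L_p$ of a function of $(A(Y),Z)$. Conditional expectation is a contraction, so $\|\tau-u_{A(Y)}(Z)\|_p\le4\eta$. It follows that
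$$\|\tau-v_{A(Y)}\|_p\le\epsilon_k+4\eta .$$
Choose a Lipschitz $v:\mathbb R^a\to[0,1]$ with $\|v(Y)-v_{A(Y)}\|_p\le\eta$. Convergence in law gives $\|t-v(H)\|_p=\|\tau-v(Y)\|_p\le\epsilon_k+5\eta$. □

**Proof (of Theorem 6(b))** Let $\mathcal H_{n,s}$ be the set of cosine polynomials on $X_n$ that satisfy all of the following:

1. the $L_2$ norm is at most $s$;
2. every term has energy at most $s$;
3. either every term has order less than $k$, or the polynomial depends on only one coordinate.

Define
$$F_{n,s}=\big\{v(H_1,\ldots,H_s)\ :\ H_i\in\mathcal H_{n,s},\ \ v:\mathbb R^s\to[0,1]\text{ is }s\text{-Lipschitz}\big\}.$$

Choose $\epsilon_k<\epsilon'<\epsilon$. We claim that a single $s$ satisfies $D_p(K_n,F_{n,s})\le\epsilon'$ for all $n$. If not, then for each $s$ there are an $n_s$ and a $t_s\in K_{n_s}$ at distance more than $\epsilon'$ from $F_{n_s,s}$. Apply Lemma 14 to this sequence, with $\epsilon_k+5\eta<\epsilon'$. For all large $s$, the $s$th term of $v(H)$ belongs to $F_{n_s,s}$. This is a contradiction.

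Fix such an $s$. The set $\mathcal H_{n,s}$ is the union of one ball of dimension $O(n^{k-1})$ and $n$ balls of bounded dimension, all of radius $s$. So for each fixed $\eta>0$ it has an $\eta$-net in $L_2$ whose size has logarithm $O(n^{k-1}+\log n)$. Replacing each $H_i$ by a nearby point of the net changes $v(H)$ by at most $s^{3/2}\eta$ in $L_1$.

The vector $H$ lies in the ball of radius $(s^3/\eta)^{1/2}$ outside a set of measure at most $\eta$. On this ball the admissible functions $v$ have a finite $\eta$-net in the supremum norm, independent of $n$. Replacing $v$ by a nearby point of that net changes $v(H)$ by at most $2\eta$ in $L_1$.

Since $\|f-f'\|_p^p\le\|f-f'\|_1$ for $[0,1]$-valued functions, a small enough $\eta$ gives an $(\epsilon-\epsilon')$-net $F$ of $F_{n,s}$ in $L_p$, with $\log|F|=O(n^{k-1}+\log n)$. □

## 4 Example

The hypothesis classes used for comparison in [3] consist of polynomials, and so lie in linear spaces. Here we compare arbitrary linear spaces with the classes of Theorem 6(b).

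For $p=2$, inequality (3) shows that the span of the $e_\xi$ with energy less than $k$ has approximation error at most $\sigma_k$. Its dimension is $O(n^{k-1})$, and $\sigma_k/\epsilon_k\to1$ as $k\to\infty$. So for $p=2$ linear spaces are nearly optimal. For large $p$ they are not.

**Theorem 15** *There is an absolute constant $c_0>0$ with the following property. Let $p\ge2$, let $k\ge p$ be an integer, and let $V_n\subset L_p(X_n)$ be linear spaces of dimension $o(n^k)$. Then, for all large $n$,*
$$D_p(K_n,V_n)\ge c_0\min\{1,\ Mp/\sqrt k\}.$$

Since $\|\zeta\|_p\le\sqrt p$, we have $\epsilon_k\le M\sqrt p/(\pi\sqrt k)$. So when $k\ge\max\{p,M^2p^2\}$, these spaces have error at least $c_0\pi\sqrt p\,\epsilon_k$. The target in the proof is a truncated maximum of nearly Gaussian variables. It is a familiar fact that such maxima have little low-degree content [6].

**Proof** Put $u=9\sqrt k$, $h=p/u$ and $r=\lfloor1/(3\Pr(\zeta>u))\rfloor$. Choose $r$ disjoint blocks $B_i$ of $b=\lfloor n/r\rfloor$ coordinates each, and define
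$$Y_i=\sqrt{2/b}\sum_{l\in B_i}\cos\pi x_l,\qquad g=\min\big\{h,\ \max_i(Y_i-u)_+\big\}.$$
The function $g$ is $\sqrt2\pi$-Lipschitz. Let $I_i$ be the indicator of $\{Y_i>u+h\}$, and put
$$I=\sum_iI_i,\qquad\mu=\int I,\qquad w=I-\mu .$$

The Gaussian hazard rate at $y>0$ is at most $y+1/y$, and $h\le u$. Hence $\Pr(\zeta>u+h)\ge e^{-3p}\Pr(\zeta>u)$. Since $r$ is fixed, the central limit theorem gives, for large $n$,
$$r\Pr(Y_1>u)\le\tfrac12,\qquad e^{-4p}\le e^{-3p}/7\le\mu\le\tfrac12 .$$
In particular, $\int g\le h/2$. Let $p'\le2$ be the exponent conjugate to $p$. As $I$ is a binomial variable, $\int I^{p'}\le\int I^2\le2\mu$. Therefore

$$\int gw=\mu\Big(h-\int g\Big)\ge\frac{\mu h}2,\qquad\|w\|_{p'}\le2(2\mu)^{1/p'}\le4e^4\mu .\tag{6}$$

We next reflect $w$ so that it is nearly orthogonal to $V_n$. A vector $a\in\{-1,1\}^n$ acts on $X_n$ by replacing $x_l$ with $1-x_l$ whenever $a_l=-1$. Write $f_a(x)=f(a\cdot x)$. Every $f\in L_2$ has an orthogonal decomposition $f=\sum_Sf_S$, over sets $S$ of coordinates, such that
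$$f_a=\sum_S\Big(\prod_{l\in S}a_l\Big)f_S .$$
The component $w_S$ vanishes unless $S$ lies inside one block. Write $w=w'+w''$, where $w''$ collects the components with $k\le|S|\le b-k$.

Fix $x$ and $i$. The function $a\mapsto I_i(a\cdot x)$ on $\{-1,1\}^{B_i}$ has Walsh coefficients $(I_i)_S(x)$. By Hoeffding's inequality, its mean $q(x)$ is at most $e^{-u^2/4}$. Bonami's inequality states that $\sum_S3^{-|S|}\hat f(S)^2\le\|f\|_{4/3}^2$ for functions on the discrete cube. Applying it to this function, and to its product with $\prod_{l\in B_i}a_l$, gives
$$\sum_{|S|<k\ \text{or}\ |S|>b-k}(I_i)_S(x)^2\ \le\ 2\cdot3^k\,q(x)^{3/2}\ \le\ 2\cdot3^ke^{-u^2/8}q(x).$$
Now $\int q=\mu/r$, centering does not increase the $L_2$ norm, and the centered contributions of different blocks are orthogonal. So
$$\|w'\|_2^2\le2\cdot3^ke^{-81k/8}\mu\le(\mu/16)^2,$$
where we used $k\ge2$ and $\mu\ge e^{-4k}$.

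By symmetry within a block, each component of $w''$ has squared norm at most $\binom bk^{-1}$. Let $\Pi$ be the orthogonal projection onto $V_n$. For uniformly random $a$, Bessel's inequality gives
$$\mathbf E\|\Pi w''_a\|_2^2=\sum_S\|\Pi w''_S\|_2^2\le\binom bk^{-1}\dim V_n\to0 .$$
So for large $n$ we can fix an $a$ with $\|\Pi w_a\|_2\le\mu/8$.

Suppose that $f\in V_n$ and $\|g_a-f\|_p\le h$. Then $\|f\|_2\le2h$, and (6) gives
$$4e^4\mu\,\|g_a-f\|_p\ge\int(g_a-f)w_a\ge\frac{\mu h}2-2h\cdot\frac\mu8=\frac{\mu h}4 .$$
Thus $g_a$ is at distance at least $h/(16e^4)$ from $V_n$. The function $\min\{1/h,\ M/(\sqrt2\pi)\}\,g_a$ belongs to $K_n$, and its distance from $V_n$ is at least
$$\frac1{16e^4}\min\Big\{1,\ \frac{Mp}{9\sqrt2\,\pi\sqrt k}\Big\}.\qquad\square$$

## 5 Conclusions

For Lipschitz targets on the cube, with $M$, $p<\infty$ and the error fixed, the best tradeoff between sample complexity and approximation error tends to an explicit staircase as the dimension grows. For $k\ge2$, reducing the error past $\epsilon_k$ multiplies the required number of examples by a factor of order $n$. Under the uniform distribution this remains true when the algorithm knows that the target is Lipschitz and sees its values exactly.

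Some questions remain. First, we have not determined the exponent at the thresholds. For $\epsilon=\epsilon_k$ and $k\ge2$, our bounds give only $\Omega(n^{k-1})$ and $O(n^k)$. Second, the compactness argument gives no estimate of the constant in Theorem 6(b). Such an estimate would be needed to let $\epsilon$ or $p$ vary with $n$. Third, the algorithm behind Theorem 7(b) is an exhaustive search, and we do not know whether an efficient algorithm attains the same thresholds. Finally, we have treated only first-order smoothness, and not the higher-order Lipschitz spaces of [3].

## Appendix

### Proof of Lemma 9

Let $w_j(x)\in\mathbb R^{B_j}$ be the contraction of $T$ with all the vectors $u_i(x)$, $i\ne j$. For $l\in B_j$,

$$\partial_lG_T(x)=-\pi\sqrt{2/b}\,\sin(\pi x_l)\,w_{j,l}(x).\tag{7}$$

Given $x$, the entries of $w_j(x)$ are independent centered Gaussians with variance $v_j=\prod_{i\ne j}|u_i(x)|^2\le2^{k-1}$. Put $\eta=(M/\sigma-\pi\sqrt k)/2$, which is positive. We show that each of the following events has probability $1-o(n^{-k})$.

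1. $|\nabla G_T(x)|\le\pi\sqrt k+\eta$.
2. $|w_{j,l}(x)|\le b^{1/4}$ for all $j$ and $l$.
3. $|\langle T,z_1\otimes\cdots\otimes z_k\rangle|\le C\sqrt b$ for all unit vectors $z_1,\ldots,z_k$.

For the first event, condition on $x$. The entries of the gradient in block $j$ are independent Gaussians with variances $O(1/b)$. These variances sum to
$$\pi^2v_j\cdot\frac2b\sum_{l\in B_j}\sin^2\pi x_l .$$
By Hoeffding's inequality, this sum is within any fixed tolerance of $\pi^2$, except with probability $e^{-\Omega(b)}$. By Gaussian concentration, the norm of the block exceeds the square root of the sum by a fixed tolerance with probability $e^{-\Omega(b)}$. Combining the $k$ blocks gives the claim.

The second event fails with probability at most $2kb\exp(-\sqrt b/2^k)$.

For the third, take a $1/(2k)$-net of the unit sphere of $\mathbb R^b$ with at most $(1+4k)^b$ points. By multilinearity, the supremum is at most twice the maximum over $k$-tuples from the net. A union bound gives failure probability at most $e^{-b}$ when $C$ is large enough.

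Suppose that all three events hold, and that $|y-x|\le1/M$. We have $|u_i|\le\sqrt2$ everywhere, and $|u_i(y)-u_i(x)|\le\pi\sqrt{2/b}/M$. Replacing the vectors $u_i(x)$ by $u_i(y)$ one at a time, the third event gives $|w_j(y)-w_j(x)|=O(1)$. By (7), block $j$ of $\nabla G_T(y)-\nabla G_T(x)$ has norm at most
$$\pi\sqrt{2/b}\,\Big(|w_j(y)-w_j(x)|+\pi|y-x|\max_l|w_{j,l}(x)|\Big)=O(b^{-1/4}).$$
So $|\nabla G_T(y)|\le\pi\sqrt k+2\eta=M/\sigma$ for large $n$. □

### Proof of Lemma 10

Write $u$ for $u(Z)$. By continuity, there is a $v\in[0,1]$ with
$$\mathbf E(u-v)_+^p=\mathbf E(v-u)_+^p .$$
Call the common value $J$, so that $\|u-v\|_p^p=2J$. We may assume $J>0$. Then there is a real $z$ with $\Pr(u\le v)=\Pr(\zeta\le z)$, and consequently $\Pr(u\ge v)\ge\Pr(\zeta\le-z)$.

The Gaussian isoperimetric inequality states that if a set has measure at least $\Pr(\zeta\le z)$, then its closed $y$-neighborhood has measure at least $\Pr(\zeta\le z+y)$. Applying it to $\{u\le v\}$ and $\{u\ge v\}$ gives, for $y\ge0$,
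$$\Pr(u-v>y)\le\Pr(\sigma(\zeta-z)>y),\qquad\Pr(v-u>y)\le\Pr(\sigma(\zeta+z)>y).$$

For $w\ge0$, define
$$A(z,w)=\frac1{\sqrt{2\pi}}\int_{\mathbb R}\big(\min\{\sigma(y-z),w\}\big)_+^p\,e^{-y^2/2}\,dy .$$
Since $0\le u\le1$, the tail bounds give $J\le A(z,1-v)$ and $J\le A(-z,v)$.

The function $\min\{\sigma(y-z),w\}$ is concave, so the integrand is jointly log-concave in $(y,z,w)$. By Prékopa's theorem [16], marginals of log-concave functions are log-concave. Therefore
$$J\le\sqrt{A(z,1-v)\,A(-z,v)}\le A(0,1/2)=\rho(\sigma)^p/2 .\qquad\square$$

### Proof of Lemma 11

For $l,l'\ge1$, write $e_le_{l'}=\delta_{ll'}+w_{l,l'}$. The function $w_{l,l'}$ is bounded by 3 and is a combination of the $e_i$ with $1\le i\le l+l'$.

Expand $GH$ in the cosine basis, and apply this identity at every coordinate shared by the two factors. The result is

$$GH=\sum_{\theta,\theta',\beta,\beta'}a(\theta,\theta',\beta,\beta')\,w_{\theta,\theta'}\,e_\beta\,e_{\beta'},\tag{8}$$

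where
$$a(\theta,\theta',\beta,\beta')=\sum_\alpha\hat G(\alpha+\theta+\beta)\,\hat H(\alpha+\theta'+\beta').$$
Here $\theta$ and $\theta'$ have the same support, and $w_{\theta,\theta'}$ is the product of the functions $w_{\theta_i,\theta'_i}(x_i)$ over that support. The supports of $\alpha$, $\theta$, $\beta$ and $\beta'$ are pairwise disjoint. The vector $\alpha$ records the shared coordinates at which the term $\delta_{ll'}$ was chosen. Its order $r$ is determined by $\theta$ and $\beta$.

In each nonzero term of (8), the function $w_{\theta,\theta'}e_\beta e_{\beta'}$ has norm at most $C$. It is a combination of basis functions whose energy is at most $2(\lambda+\lambda')$ and whose support is exactly that of $\theta+\beta+\beta'$. Terms with different supports are orthogonal, and at most $C$ nonzero terms share a support. So any partial sum of (8) has squared norm at most $C\sum a^2$, where the sum is over the terms included.

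We divide the terms into four groups.

1. *$\theta=0$ and $r=0$.* These terms sum to $G\diamond H$, and for them $\sum a^2\le\|G\|_2^2\|H\|_2^2$.

2. *$\theta=0$ and $r=j$.* Since $j'\le j$, a nonzero term requires $j'=j$ and $\beta=\beta'=0$. The contribution is $\int GH$.

3. *$\theta=0$ and $1\le r<j$.* The coefficients vanish if $r>j'$. Otherwise they are entries of the matrix $(G^{[r]})^{\top}H^{[r]}$. So, for each $r$,
$$\sum a^2\le\|G^{[r]}\|_{\rm op}^2\,\|H^{[r]}\|_{\rm Frob}^2\le C\kappa(G)^2\|H\|_2^2 .$$

4. *$\theta\ne0$.* For fixed $\theta$ and $\theta'$, the Cauchy–Schwarz inequality gives
$$\sum_{\beta,\beta'}a^2\le\Big(\sum_{\alpha,\beta}\hat G(\alpha+\theta+\beta)^2\Big)\Big(\sum_{\alpha,\beta'}\hat H(\alpha+\theta'+\beta')^2\Big).$$
Every index in the first factor is nonzero at a fixed coordinate of the support of $\theta$, and each index occurs at most $2^j$ times. So that factor is at most $2^j\kappa(G)^2$. Each $\theta'$ is paired with at most $C$ vectors $\theta$ of energy at most $\lambda$, and the second factors sum over $\theta'$ to at most $3^{j'}\|H\|_2^2$. Thus $\sum a^2\le C\kappa(G)^2\|H\|_2^2$ for this group too.

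Let $R$ be the sum of the last two groups. In each of their terms the two factors shared a coordinate, so every term of $R$ has order less than $j+j'$. This proves (a).

For (b), the product rule gives
$$2\,\nabla G\cdot\nabla H=\big(\Delta+\pi^2(\lambda+\lambda')\big)(GH).$$
The operator on the right annihilates $G\diamond H$, which has energy $\lambda+\lambda'$. It maps the constant $\int GH$ to $2\pi^2\lambda\int GH$, since the integral vanishes unless $\lambda=\lambda'$. It maps $R$ to a function of norm at most $C\|R\|_2$, since $R$ has bounded energy. Part (b) now follows from (a). □
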